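# The Peng–Wei K-means Relaxation Is Complete for Semidefinite Programming under Nearly Linear Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Peng–Wei (P-W) semidefinite programming (SDP) relaxation of $K$-means is easier to solve than a general SDP of the same size, and prove that at high accuracy it is not. Every bounded SDP with an $n\times n$ matrix variable and $N\ge n^2$ nonzero coefficients of logarithmic bit length reduces, in nearly linear time, to the P-W SDP with two clusters on only $d=\tilde O(\sqrt N)$ points. Hence three tasks have the same running time exponent: solving a general SDP, solving the P-W SDP, and finding a dual certificate for a given clustering that is promised to be its unique optimum. A high-accuracy algorithm for either clustering task in time $d^{4-\Omega(1)}$ would solve all sparse, polynomially bounded linear programs in subquadratic time. Deciding exactly whether a given clustering has a certificate is polynomial-time equivalent to semidefinite feasibility. The same results hold for every fixed $K\ge2$ and when $K$ is selected by a trace penalty.

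## 1 Introduction

Dividing $d$ points, or $d$ random variables, into $K$ groups by the $K$-means criterion is NP-hard, and the usual heuristics do not prove that their output is optimal. The relaxation of Peng and Wei (2007) can supply such a proof. In several statistical models its optimum is an actual partition, and a dual solution with matching value certifies that partition (Awasthi et al., 2015; Bunea et al., 2016; Chen and Yang, 2021). The obstacle is cost, because the relaxation combines a $d\times d$ semidefinite constraint with order $d^2$ sign constraints.

Eisenach and Liu (2018) built their algorithm FORCE on two reasons to expect this SDP to be easier than a generic one. The first is that the sign constraints are very simple, so the effective dimension of the problem may be $d$ rather than $d^2$. This leads to a first-order method using $\tilde O(d^6K^{-2}\epsilon^{-1})$ operations. The second is that an integer optimum, once guessed, determines much of the dual solution. FORCE therefore searches a one-parameter family of candidate certificates, at one eigenvalue computation each. Like other explicit constructions, this family is designed for a particular model and need not contain a certificate whenever one exists.

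Two questions follow. Can the P-W SDP be solved to high accuracy at about the cost of $d\times d$ linear algebra? Failing that, can a certificate always be found at that cost once the optimal clustering is known? We show that both are questions about general semidefinite programming. Our contributions are as follows.

1. **A Square-Root Encoding.** We encode any semidefinite system of size $N$ in a two-cluster instance on $\tilde O(\sqrt N)$ points (Theorem 3.1). The certificates of one known partition are in affine bijection with the solutions of the system. Thus the sign constraints on $d$ points can simulate $d^2/\mathrm{polylog}(d)$ arbitrary sparse linear constraints.

2. **Completeness of the Primal and Dual Steps.** Solving the P-W SDP, certifying a given optimal clustering, and solving a general SDP all have the same exponent (Theorem 5.1). An $\tilde O(d^3)$ high-accuracy method for either step would solve sparse linear programs in $\tilde O(N^{3/2})$ operations.

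3. **Exact Certificates.** Testing whether a given partition has a certificate is equivalent to semidefinite feasibility, and the only certificate can have nearly exponential algebraic degree (Corollaries 5.3 and 5.4).

4. **Unknown $K$.** Eisenach and Liu obtained a better bound for unknown $K$ than for fixed $K$, and suspected that the difference could be removed. At high accuracy the two problems have the same exponent (Theorem 6.1).

**Remark 1.1.** The equivalences are unconditional and concern the worst case. They do not conflict with guarantees for random models, or with solvers whose cost is polynomial in $1/\epsilon$. "Certificate" always means a dual solution of the P-W SDP. We make no claim about other ways of finding a clustering or proving it optimal.

**Notation.** We write $\|M\|_2$ for the spectral norm and $\|M\|_{\max}$ for the largest absolute entry. The order $\ge$ is entrywise and $\succeq$ is the semidefinite order. The all-ones vector is $\mathbf 1$, and $\mathbf 1_i$ is the indicator of the cluster $G_i$. An *operation* is an arithmetic operation, a comparison, or a word operation on indices or input bits. The notation $\tilde O$ hides polylogarithmic factors. All our reductions are deterministic.

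## 2 Preliminaries

### 2.1 Background

**Peng–Wei SDP.** For a symmetric $d\times d$ matrix $D$ and $2\le K<d$, the relaxation is
$$
u^*=\min_{U\in\mathcal C_K}\langle D,U\rangle,\qquad \mathcal C_K=\{U:\ U\succeq0,\ U\ge0,\ U\mathbf 1=\mathbf 1,\ \operatorname{tr}U=K\}. \tag{1}
$$
A partition $G=\{G_1,\dots,G_K\}$ gives the feasible matrix $B=B(G)=\sum_i\mathbf 1_i\mathbf 1_i^T/|G_i|$. In data clustering $D$ is a matrix of squared distances. In variable clustering it is a diagonal matrix minus a covariance matrix. By Lemma B.3, every symmetric integer matrix is equivalent to an instance of either form.

The matrix
$$
F=\frac{K-1}{d-1}I+\frac{d-K}{d^2-d}\mathbf 1\mathbf 1^T
$$
is feasible, satisfies $F\succeq I/d$, and has all entries at least $d^{-2}$. As in Eisenach and Liu (2018), $U\in\mathcal C_K$ has *relative error* $\epsilon$ if $\langle D,U\rangle-u^*\le\epsilon(\langle D,F\rangle-u^*)$. Note that $|\langle D,U\rangle|\le d\|D\|_{\max}$ on $\mathcal C_K$.

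**Dual Certificates.** A *dual point* is a triple $(y,y_T,Y)$, with $Y$ symmetric, such that
$$
Y\ge0,\qquad Q:=D+y\mathbf 1^T+\mathbf 1y^T+y_TI-Y\succeq0 .
$$
Its *value* is $v=-2\cdot\mathbf 1^Ty-Ky_T$. For every $U\in\mathcal C_K$,
$$
\langle D,U\rangle-v=\langle Q,U\rangle+\langle Y,U\rangle\ge0. \tag{2}
$$
Since $F$ is strictly feasible, some dual point has value $u^*$.

A *certificate at $G$* is a dual point with $v=\langle D,B\rangle$. Equivalently, $QB=0$ and $Y$ vanishes on the blocks $G_i\times G_i$. A certificate exists exactly when $B$ is optimal for (1). It has *margin* $\gamma$ if $Q\succeq\gamma(I-B)$ and $Y_{ab}\ge\gamma$ whenever $a$ and $b$ lie in different clusters. By (2), a positive margin makes $B$ the unique optimum.

**General Semidefinite Systems.** A *system* has unknown $z=(X,x)$, where $X$ is a symmetric $n\times n$ matrix and $x\in\mathbb R^q$. We identify $z$ with the vector listing the upper triangle of $X$ and then $x$. The constraints are
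$$
Az\le c,\qquad z\in\mathcal Z:=\{(X,x):\|X\|_2\le1,\ \|x\|_\infty\le1\}. \tag{3}
$$
Here $A$ has $r$ rows, $n,r\ge1$, and the entries of $A$ and $c$ are integers of absolute value less than $2^L$, where $L\ge1$. The *size* of the system is
$$
N=n^2+q+r+\operatorname{nnz}(A).
$$
A point $z\in\mathcal Z$ is *$\delta$-feasible* if $Az\le c+\delta\mathbf 1$.

This form covers semidefinite programming under the usual boundedness assumption. A variable $0\preceq\Omega\preceq\rho I$ is written as $\rho(I+X)/2$, and several such variables become diagonal blocks. An optimization problem with bounded primal and dual optima and no duality gap is solved by writing down both programs and equating their values. Linear programming is the case in which $X$ is unused.

### 2.2 Related Work

**Solvers and Certificates.** Bandeira (2016) proposed pairing a fast heuristic with a fast dual certificate. Explicit P-W certificates were given by Awasthi et al. (2015), Iguchi et al. (2017), Eisenach and Liu (2018) and Li et al. (2020). Each gives a sufficient condition for tightness, and that of Iguchi et al. can be tested in quasilinear time when $K=2$. Zhuang et al. (2024) prove local linear convergence of a low-rank solver for Gaussian mixtures.

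**Recognizing Tightness.** Recognizing exactness of the Max-Cut SDP is NP-hard (Delorme and Poljak, 1993; see also Bhardwaj, 2026). There the difficulty is to find the cut, since a given cut determines its only possible certificate. In our results the partition is given.

**Completeness Theorems.** Itai (1978) reduced linear programming to two-commodity flow, and Ding, Kyng and Zhang (2022) made the reduction nearly linear. Průša and Werner (2019) proved similar results for linear relaxations of NP-hard problems, as did Kyng and Zhang (2017) for structured linear equations. These are the closest precedents, and our binary expansion of coefficients is standard in that literature.

Those reductions produce sparse instances, with a gadget for each coefficient. The P-W SDP is dense, so spending a point on each coefficient would square the input size. Avoiding this loss is the main new step here. It uses the permutation network of Beneš (1964) and Waksman (1968). The idea of replacing irregular wiring by such a network comes from the theory of probabilistically checkable proofs (Polishchuk and Spielman, 1994).

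## 3 The Reduction

This section constructs the instance in the following theorem. The proof is completed in Section 4.

**Theorem 3.1.** *There is an absolute constant $c_0$ with the following property. Given a system (3) and $K\ge2$, one can construct in $O(d^2)$ operations a symmetric integer $d\times d$ matrix $D$ and a partition $G$ into $K$ clusters, with*
$$
d=O\big(\sqrt{NL}\,\log(NL)\big)+K,\qquad \|D\|_{\max}\le(N2^L)^{O(1)},\qquad\langle D,B(G)\rangle=0,
$$
*such that:*

*(i) The certificates at $G$ are exactly the triples $(0,0,Y(z))$ with $z$ feasible for (3). The map $z\mapsto Y(z)$ is affine with integer coefficients, and each coordinate of $z$ is a fixed integer minus a fixed entry of $Y(z)$.*

*(ii) Let $0<\delta\le1$ and $\eta=\delta^4(d2^L)^{-c_0}$. From any dual point of value at least $-\eta$, a $\delta$-feasible point of (3) can be computed in $O(d^2)$ operations.*

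*(iii) If $U\succeq0$, $U\ge0$ and $\langle D,U\rangle<0$, then $r$ designated entries of $U$ form a vector $u\ge0$ with $u^T(Az-c)>0$ for every $z\in\mathcal Z$.*

The idea is as follows. For suitable $D$, finding a certificate will amount to finding a matrix $C$ with
$$
\|C\|_2\le1,\qquad PCR^T\le H. \tag{4}
$$
There are order $d^2$ inequalities here, but their left sides are determined by only $O(d)$ vectors, the rows of $P$ and $R$. The right sides can be chosen independently, and a large entry of $H$ switches its inequality off. We use these switches to set a permutation network on the entries of a square array.

### 3.1 Conversion to an Array

We first compute $Az$ by additions and subtractions. Start with one *wire* for each coordinate $z_j$ and one wire holding $0$. Form $2^tz_j$ for $t<L$ by repeated doubling. For row $i$, start from the zero wire and add or subtract $2^tz_j$ for each nonzero binary digit of each $|A_{ij}|$. This uses at most $NL$ *gates*, each an equation of the form $w+w'=w''$ between wires. On $\mathcal Z$, every wire has absolute value at most $N2^L$.

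**Lemma 3.2.** *Assign real values to the wires, with input values $\hat z$. If every gate equation holds to within $\tau$ and the zero wire is within $\tau$ of $0$, then the $i$-th output is within $N2^L\tau$ of $(A\hat z)_i$.*

*Proof.* By induction, the wire for $2^tz_j$ has error at most $(2^t-1)\tau$. Adding it to a partial sum, or subtracting it, increases the error by at most $2^t\tau$. The total is at most $(1+\sum_j|A_{ij}|)\tau\le N2^L\tau$. ∎

Let $s=2^k$ be the least power of two with $s^2/4>NL$. Then $2n<s\le4\sqrt{NL}$. Label the cells of an $s\times s$ array by wires as follows.

- For $i,j\le n$, label cell $(i,j)$ by the wire $X_{ij}=X_{ji}$.
- Elsewhere in the upper left quadrant, reserve distinct cells for the $q$ wires $x_j$, the $r$ outputs, and the zero wire.
- Give each gate $w+w'=w''$ its own pair $(i,j)\in[s/2]^2$. Label the cells $(i,j+\frac s2)$, $(i+\frac s2,j)$ and $(i+\frac s2,j+\frac s2)$ by $w$, $w'$ and $w''$.
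- Label all remaining cells by the zero wire.

Let $\pi$ be a permutation of the cells whose cycles are the sets of cells with a common label. An array assigns a single value to each wire exactly when it is invariant under $\pi$.

Identify a cell with $2k$ bits, $k$ for its row and $k$ for its column. By Lemma B.1,
$$
\pi=\sigma_1\circ\cdots\circ\sigma_\ell,\qquad \ell=4k-1,
$$
where each $\sigma_t$ either fixes a given cell or flips one of its bits, and the position of that bit depends only on $t$.

Let $V$ be an unknown square matrix of order $\nu=n+(\ell+2)s$. Name its diagonal blocks $V_X$, of order $n$, and $T_0,\dots,T_{\ell+1}$, each of order $s$. Impose the following conditions.

- **(C1)** All entries outside the diagonal blocks are $0$. At the reserved cells, $T_0$ lies in $[-1,1]$ for each $x_j$, is at most $c_i$ for the $i$-th output, and is $0$ for the zero wire.
- **(C2)** $T_t(p)=T_{t-1}(\sigma_t(p))$ for all cells $p$ and $1\le t\le\ell$.
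- **(C3)** $T_\ell=T_0$ and $T_{\ell+1}=T_0$.
- **(C4)** $T_0(i,j+\frac s2)+T_\ell(i+\frac s2,j)=T_{\ell+1}(i+\frac s2,j+\frac s2)$ for $i,j\le s/2$.
- **(C5)** $V_X(i,j)=T_0(i,j)$ for $i,j\le n$.

For $z\in\mathcal Z$, define a block diagonal matrix $V(z)$ as follows. Put $V_X=X$, fill $T_0$ and $T_{\ell+1}$ with the wire values at $z$, and define $T_1,\dots,T_\ell$ by (C2). Then $T_\ell=T_0\circ\pi=T_0$. So $V(z)$ satisfies all the conditions except possibly the $r$ output bounds, which say that $Az\le c$.

### 3.2 Conversion to a Contraction Problem

Call a family of expressions indexed by pairs $(i,j)$ a *sheet* if it has the form
$$
\sum_{h}\pm V\big(\alpha_h(i),\beta_h(j)\big). \tag{5}
$$
The sum has at most three terms and its signs depend only on $h$. The maps $\alpha_h,\beta_h$ take values in the index set of one diagonal block, and different terms use different blocks. Put
$$
f_i=\sum_h\pm e_{\alpha_h(i)},\qquad g_j=\sum_he_{\beta_h(j)}.
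$$
Then $f_i^TVg_j$ equals (5) plus at most six signed entries of $V$ from outside the diagonal blocks. Under (C1) these extra entries vanish. So a sheet with $s^2$ expressions needs only $s$ vectors $f_i$ and $s$ vectors $g_j$.

Conditions (C3)–(C5) say that four sheets vanish. Consider layer $t$ of (C2). The bit flipped by $\sigma_t$ belongs to the row index or to the column index, so flipping it is a map of the form $(i,j)\mapsto(\alpha(i),\beta(j))$. Introduce the two sheets
$$
T_t(i,j)-T_{t-1}(i,j),\qquad T_t(i,j)-T_{t-1}(\alpha(i),\beta(j)).
$$
Require the first to vanish at the cells fixed by $\sigma_t$, and the second to vanish at all other cells. Finally, express (C1) using $f_i=g_i=e_i$ for $i\in[\nu]$.

Each sheet receives its own copies of its vectors. In total there are $m_0=O(s\log s)$ vectors $f$ and equally many vectors $g$. Let $P_0$ have as rows all the $f^T$, their negatives, and one zero row. Build $R$ in the same way from the vectors $g$. Both matrices have $m=2m_0+1$ rows. Set
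$$
\Lambda=sN2^L,\qquad W=\operatorname{diag}(I_n,\Lambda I_{\nu-n}),\qquad P=P_0W.
$$
Then $P^T\mathbf 1=R^T\mathbf 1=0$, and $PCR^T=P_0VR^T$ when $V=WC$.

Define an integer $m\times m$ matrix $H$ as follows.

- For each required bound $f^TVg\le h$, put $h$ in the position of $(f,g)$.
- For each required bound $f^TVg\ge h$, put $-h$ in the position of $(-f,g)$. An equation counts as two bounds.
- Fill the row of $H$ corresponding to the zero row of $P$ with zeros.
- Put $9\Lambda$ in every other position.

The positions of the $r$ output bounds are called *designated*. Write $C(z)=W^{-1}V(z)$.

**Lemma 3.3.**

*(a) For $z\in\mathcal Z$ we have $\|C(z)\|_2\le1$. The matrix $H-PC(z)R^T$ equals $c_i-(Az)_i$ at the $i$-th designated position and is nonnegative elsewhere.*

*(b) Every solution of (4) equals $C(z)$ for a feasible $z$.*

*(c) Suppose that $E\le H$ and $\|E-PCR^T\|_{\max}\le\tau$ for some $C$ with $\|C\|_2\le1$. From $E$ and $\tau$ one can compute an $(N2^L)^{O(1)}\tau$-feasible point in $O(N)$ operations.*

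*Proof.* (a) The blocks of $C(z)$ are $X$ and the matrices $T_t/\Lambda$, and $\|T_t\|_2\le sN2^L=\Lambda$. Each entry of $P_0V(z)R^T$ is a signed sum of at most nine entries of $V(z)$, so it is at most $9\Lambda$. The required bounds were checked in Section 3.1, and the zero row reads $0\le0$.

We prove (b) and (c) together, taking $\tau=0$ for (b). The matrix $V=WC$ satisfies (C1) to within $\tau$, and hence (C2)–(C5) to within $7\tau$. By (C2) and (C3),
$$
|T_0(p)-T_0(\pi(p))|\le7(\ell+1)\tau\quad\text{for every cell }p.
$$
So two cells with the same label differ in $T_0$ by at most $\tau_1:=7(\ell+1)s^2\tau$.

Give each wire the value of $T_0$ at one of its cells, and let $\hat z$ be the vector of input values. By (C3) and (C4), each gate equation holds to within $3\tau_1+21\tau\le4\tau_1$. The zero wire is also within $4\tau_1$ of $0$. Lemma 3.2 and the output bounds give
$$
A\hat z\le c+O(N2^L\tau_1)\mathbf 1. \tag{6}
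$$
Note that $\|V_X\|_2\le1$, because $V_X$ is a block of $C$. If $\tau=0$, it follows that $\hat z$ is feasible and $V=V(\hat z)$. This proves (b).

For (c), let $\tilde V$ be the submatrix of $E$ indexed by the vectors $e_i$ used for (C1). It is entrywise within $\tau$ of $V$, so $\|\tilde V_X\|_2\le1+n\tau$. Put
$$
\tilde X=\frac{\tilde V_X+\tilde V_X^T}{2(1+n\tau)},
$$
and obtain $\tilde x$ by clipping the entries of $\tilde V$ reserved for $x$ to $[-1,1]$. Then $\tilde z=(\tilde X,\tilde x)$ lies in $\mathcal Z$. By (C1) and (C5), $\|\tilde z-\hat z\|_\infty=O(\tau_1)$. Hence (6) also holds for $\tilde z$, with a larger constant. ∎

### 3.3 The Clustering Instance

Let $d=2m+K-2$ and
$$
D=\begin{pmatrix}PP^T&H\\ H^T&RR^T\end{pmatrix}\oplus 0_{K-2}. \tag{7}
$$
Let $G_1$ consist of the first $m$ indices and $G_2$ of the next $m$. The remaining $K-2$ clusters are singletons.

Since $P^T\mathbf 1=R^T\mathbf 1=0$, we have $\langle D,B\rangle=0$. Each row of $P$ and $R$ has at most three nonzero entries, so $\|D\|_{\max}\le3\Lambda^2$. Computing the network takes $O(ks^2)$ operations, and the whole construction takes $O(d^2)$.

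## 4 Theoretical Properties of the Instance

A dual point may use $y$ and $y_T$ to relax the constraints (4). The next lemma shows that a nearly optimal one cannot use them appreciably. The zero rows of $P$ and $H$ were included for this purpose.

### 4.1 Nearly Optimal Dual Points

**Lemma 4.1.** *Let $(y,y_T,Y)$ be a dual point for (7) of value at least $-\eta$, where $0\le\eta\le1$. Put*
$$
\rho=d(d\|D\|_{\max}+1),\qquad\theta=\sqrt{\rho m\eta}+m\eta,\qquad E=H-Y_{G_1,G_2}.
$$
*Then $|y_T|\le3\theta$, and $|y_a|\le3\theta/m$ for $a\in G_1\cup G_2$. Moreover, some $C$ with $\|C\|_2\le1$ satisfies*
$$
\|E-PCR^T\|_2\le4\sqrt\theta\,(\|P\|_2+\|R\|_2)+16\theta. \tag{8}
$$

*Proof.* **Step 1: approximate complementary slackness.** Apply (2) with $U=F$. Since $F\succeq I/d$, we get $\|Q\|_2\le\operatorname{tr}Q\le\rho$. Applying (2) with $U=B$ gives, for $i=1,2$,
$$
\mathbf 1_i^TQ\mathbf 1_i\le m\eta,\qquad\mathbf 1_i^TY\mathbf 1_i\le m\eta.
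$$
In particular $\|Q\mathbf 1_i\|_2^2\le\|Q\|_2\,\mathbf 1_i^TQ\mathbf 1_i\le\rho m\eta$.

**Step 2: $y$ in terms of $y_T$.** Let $S_i=\mathbf 1_i^Ty$. For $a\in G_i$ we have $(D\mathbf 1_i)_a=0$, so
$$
(Q\mathbf 1_i)_a=my_a+S_i+y_T-(Y\mathbf 1_i)_a.
$$
By Step 1, $|my_a+S_i+y_T|\le\theta$. Averaging over $a\in G_i$ gives $|2S_i+y_T|\le\theta$. Therefore
$$
|S_i+y_T/2|\le\theta/2,\qquad|my_a+y_T/2|\le3\theta/2. \tag{9}
$$

**Step 3: bounding $y_T$.** Let $a_0\in G_1$ index the zero row of $P$. Row $a_0$ of $D$ is zero. Using $Y\ge0$ and (9),
$$
-\theta\le(Q\mathbf 1_2)_{a_0}\le my_{a_0}+S_2\le-y_T+2\theta,
$$
so $y_T\le3\theta$. Similarly,
$$
0\le Q_{a_0a_0}\le2y_{a_0}+y_T\le(1-1/m)y_T+3\theta/m,
$$
so $y_T\ge-3\theta$. Now (9) gives $|y_a|\le3\theta/m$.

**Step 4: the contraction.** The principal submatrix of $Q$ on $G_1\cup G_2$ is
$$
\begin{pmatrix}PP^T&E\\E^T&RR^T\end{pmatrix}+\Big[y\mathbf 1^T+\mathbf 1y^T+y_TI-\operatorname{diag}(Y_{G_1,G_1},Y_{G_2,G_2})\Big],
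$$
with $y$ restricted to these indices. The bracket has spectral norm at most $12\theta+3\theta+m\eta\le16\theta$. Put $\tilde P=[\,P\ \ 4\sqrt\theta I\,]$ and $\tilde R=[\,R\ \ 4\sqrt\theta I\,]$. Then
$$
\begin{pmatrix}\tilde P\tilde P^T&E\\E^T&\tilde R\tilde R^T\end{pmatrix}\succeq0.
$$
By Lemma B.2, $E=\tilde P\tilde C\tilde R^T$ with $\|\tilde C\|_2\le1$. Take $C$ to be the upper left $\nu\times\nu$ block of $\tilde C$. The other three blocks contribute at most the right side of (8). ∎

### 4.2 Proof of Theorem 3.1

The size and time bounds were shown in Section 3. For $z\in\mathcal Z$, define
$$
Q(z)=\begin{pmatrix}PP^T&PC(z)R^T\\RC(z)^TP^T&RR^T\end{pmatrix}\oplus0_{K-2},\qquad Y(z)=D-Q(z).
$$
Lemmas 3.3(a) and B.2 give $Q(z)\succeq0$. Also $Q(z)B=0$. The only nonzero blocks of $Y(z)$ are $H-PC(z)R^T$ and its transpose.

(i) If $z$ is feasible, then $Y(z)\ge0$, so $(0,0,Y(z))$ is a certificate.

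Conversely, apply Lemma 4.1 with $\eta=0$ to any certificate. It gives $y_T=0$, $y=0$ on $G_1\cup G_2$, and $H-Y_{G_1,G_2}=PCR^T$ with $\|C\|_2\le1$. Since $Y\ge0$, this $C$ solves (4), so $C=C(z)$ for a feasible $z$. For a singleton cluster $\{a\}$ we have $Qe_a=0$ and $Y_{aa}=0$. These force $y_a=0$, and then row $a$ of $Y$ is zero. As $Y$ vanishes on the diagonal blocks, $Y=Y(z)$.

The entries of $V(z)$ are integer linear forms in $z$, and they include the coordinates of $z$. Moreover $V(z)$ is a submatrix of $P_0V(z)R^T=H-Y(z)_{G_1,G_2}$. This gives the remaining claims.

(ii) In Lemma 4.1 we have $E\le H$, and the right side of (8) is at most $(d2^L)^{O(1)}\eta^{1/4}$. Since $N\le d^2$, Lemma 3.3(c) gives a $\delta$-feasible point once $c_0$ is large enough.

(iii) Let $u$ list the entries of $U_{G_1,G_2}$ at the designated positions. For every $z\in\mathcal Z$, Lemma 3.3(a) gives
$$
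0>\langle D,U\rangle=\langle Q(z),U\rangle+\langle Y(z),U\rangle\ge2u^T(c-Az).\qquad∎
$$

## 5 Completeness

### 5.1 Running Time

We compare three tasks. In the last two, $D$ is a symmetric integer matrix with $\|D\|_{\max}<2^L$.

- **SDP.** Given a feasible system (3) and $\delta\in(0,1]$, find a $\delta$-feasible point.
- **PRIMAL.** Given $D$, $K$ and $\epsilon\in(0,1]$, find $U\in\mathcal C_K$ with relative error $\epsilon$.
- **CERTIFY.** Given $D$, $G$ and $\gamma\in(0,1]$, with the promise that a certificate of margin $\gamma$ exists at $G$, find any certificate at $G$.

Let $S$ be $N$ for the first task and $d^2$ for the other two. Let $\zeta$ be $\delta$, $\epsilon$ or $\gamma$ respectively. A task *has exponent $\alpha$* if it can be solved in $S^\alpha\,(L+\log(S/\zeta))^{O(1)}$ operations.

**Theorem 5.1.** *For every $\alpha\ge1$ and every fixed $K_0\ge2$, the following are equivalent.*

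*(a) SDP has exponent $\alpha$.*

*(b) PRIMAL with $K=K_0$ has exponent $\alpha$.*

*(c) CERTIFY with $K=K_0$ has exponent $\alpha$.*

*(d) PRIMAL and CERTIFY both have exponent $\alpha$ when $K$ is part of the input.*

*Proof.* Clearly (d) implies (b) and (c). That (a) implies (d) is routine and is shown in Appendix A. For the other two implications, fix a system (3) with an unknown feasible point $z^*$. Each reduction makes one call to the assumed algorithm, with $d^2\le N(L+\log(N/\delta))^{O(1)}$. In that call, the bit length and $\log(1/\zeta)$ are $O(L+\log(N/\delta))$. So the exponent is preserved.

**(c) implies (a).** Take $D,G,\eta$ from Theorem 3.1. Let $\beta=1/\lceil2K/\eta\rceil$ and
$$
D_\beta=D-2\beta B.
$$
We first check the promise. Set $y_T=\beta$, and $y_a=\beta/(2|G_i|)$ for $a\in G_i$. Then $y\mathbf 1^T+\mathbf 1y^T=\beta B+Y'$, where $Y'$ vanishes on the diagonal blocks and is at least $\beta/m$ elsewhere. With $Y=Y(z^*)+Y'$, the matrix $Q$ for $D_\beta$ equals
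$$
Q(z^*)+\beta(I-B).
$$
This is a certificate of margin $\beta/m$. Thus $(m/\beta)D_\beta$ is an integer instance of CERTIFY with $\gamma=1$.

Run the assumed algorithm and rescale its output to a certificate for $D_\beta$. Its value is $\langle D_\beta,B\rangle=-2K\beta\ge-\eta$. Since $D\succeq D_\beta$, it is also a dual point for $D$. Theorem 3.1(ii) yields a $\delta$-feasible point.

**(b) implies (a).** By Theorem 3.1(iii), primal solutions refute systems. We therefore encode a second system whose refutations solve the first.

Append the rows $\pm x_j\le1$ to $Az\le c$, obtaining $\bar Az\le\bar c$. Let $\omega=(\xi,\Omega)$ range over $\xi\in[0,1]^{r+2q}$ and $0\preceq\Omega\preceq I_{2n}$. Define integer linear forms $\phi_0,\phi_1,\dots$ in $\omega$ by
$$
\xi^T(\bar Az-\bar c)+\big\langle\Omega,\operatorname{diag}(X-I,-X-I)\big\rangle=\phi_0(\omega)+\sum_{j\ge1}z_j\phi_j(\omega). \tag{10}
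$$
Together they have $O(N)$ nonzero coefficients. With $M=2\lceil2^L/\delta\rceil$, consider the inequalities
$$
2-M\phi_0(\omega)\le0,\qquad\pm M\phi_j(\omega)\le0\quad(j\ge1). \tag{11}
$$
Substituting $\xi=(\mathbf 1+x')/2$ and $\Omega=(I+X')/2$ turns them into a system of the form (3), of size $O(N)$.

The left side of (10) is nonpositive at $z^*$, and $|z_j^*|\le1$. Hence $\phi_0\le\sum_{j\ge1}|\phi_j|$ for all $\omega$. A $(1/N)$-feasible point of (11) would then give $2-1/N\le1$, which is false because $N\ge2$.

Apply Theorem 3.1 to (11) with accuracy $1/N$, obtaining $D$ and $\eta$. By part (ii) and dual attainment, $u^*<-\eta$. Run PRIMAL with $\epsilon=\eta/(2d\|D\|_{\max})$. Its output satisfies $\langle D,U\rangle\le u^*+\eta<0$. Part (iii) provides numbers $u_0,u_j^\pm\ge0$ with
$$
u_0\big(2-M\phi_0(\omega)\big)+M\sum_{j\ge1}(u_j^+-u_j^-)\phi_j(\omega)>0\quad\text{for all }\omega.
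$$
Taking $\omega=0$ shows that $u_0>0$. Put $z_j=(u_j^--u_j^+)/u_0$. For this $z$, the expression (10) is less than $\delta_1:=2/M$ for all $\omega$.

Taking $\xi$ to be a coordinate vector and $\Omega=0$ gives $\bar Az\le\bar c+\delta_1\mathbf 1$. Taking $\xi=0$ and $\Omega$ a rank-one projector gives $\|X\|_2\le1+\delta_1$. So $z/(1+\delta_1)$ lies in $\mathcal Z$, and it violates $Az\le c$ by at most $2^L\delta_1\le\delta$. ∎

Leaving $X$ unused and rescaling the variables gives the following special case.

**Corollary 5.2.** *Let $0<a\le1$. Suppose that PRIMAL or CERTIFY with $K=2$ can be solved in $d^{4-2a}(L+\log(d/\zeta))^{O(1)}$ operations. Consider any linear equations and inequalities with $N$ nonzero integer coefficients, whose data and some solution are bounded by $N^{O(1)}$. They can be solved to additive error $\delta$ in $N^{2-a}\log^{O(1)}(N/\delta)$ operations.*

To our knowledge, no subquadratic algorithm is known even for general sparse, polynomially conditioned linear equations. Kelner (2026) recently reached $\tilde O(N^2)$ bit operations for them.

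### 5.2 Exact Certificates

*Semidefinite feasibility* asks whether some $\Omega\succeq0$ satisfies given integer inequalities $\langle A_i,\Omega\rangle\le c_i$, with no bound on $\Omega$ and no tolerance. No polynomial-time algorithm for it is known in the Turing model (see Ramana, 1997). It is at least as hard as comparing numbers given by arithmetic circuits (Tarasov and Vyalyi, 2008).

**Corollary 5.3.** *For each fixed $K\ge2$, deciding whether a given $B(G)$ is optimal for (1) is polynomial-time equivalent to semidefinite feasibility.*

*Proof.* The existence of a certificate is itself a semidefinite feasibility problem.

For the converse, Porkolab and Khachiyan (1997) show that a feasible instance of order $n\ge2$ with $L$-bit coefficients has a solution with $\log\|\Omega\|_2\le Ln^{O(n^2)}$. So we may require $\|\Omega\|_2\le2^{2^h}$, with $h$ polynomial in the input length. Consider the constraints
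$$
0\preceq\Omega'\preceq I,\qquad\langle A_i,\Omega'\rangle\le c_it_h,\qquad t_0=\tfrac12,\qquad0\preceq\begin{pmatrix}1&t_j\\t_j&t_{j+1}\end{pmatrix}\preceq2I\quad(0\le j<h),
$$
with all $t_j\in[-1,1]$. They form a system (3) of polynomial size. Any solution has $t_h\ge2^{-2^h}>0$, so $\Omega'/t_h$ solves the original instance. Conversely, given a bounded solution $\Omega$, take $t_j=2^{-2^j}$ and $\Omega'=t_h\Omega$. Now apply Theorem 3.1(i). ∎

**Corollary 5.4.** *For infinitely many $d$, there is a two-cluster instance with integer entries bounded by $d^{O(1)}$ that has exactly one certificate at $G$, and the entries of this certificate generate a field of degree $2^{\Omega(d/\log^{3/2}d)}$ over $\mathbb Q$.*

*Proof.* Let $p_1,\dots,p_h$ be the first $h$ primes. The familiar pair of constraints
$$
\begin{pmatrix}1&p_jx_j\\p_jx_j&p_j\end{pmatrix}\succeq0,\qquad\begin{pmatrix}p_jx_j&1\\1&x_j\end{pmatrix}\succeq0
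$$
holds only at $x_j=p_j^{-1/2}$. There both matrices have norm at most $2p_h$. Require $p_h(I+X)$ to equal the direct sum of these $2h$ matrices. This system has a unique solution, with $N=O(h^2)$ and $L=O(\log h)$. Its coordinates generate a field of degree $2^h$ (Besicovitch, 1940). Theorem 3.1(i) applies with $d=O(h\log^{3/2}h)$. ∎

## 6 Extension to Unknown K

When $K$ is unknown, Bunea et al. (2016) and Eisenach and Liu (2018) replace the trace constraint by a penalty $\hat\kappa\operatorname{tr}U$. We treat $\hat\kappa$ as part of the input and absorb $\hat\kappa I$ into $D$. The problem becomes
$$
\min\{\langle D,U\rangle:\ U\succeq0,\ U\ge0,\ U\mathbf 1=\mathbf 1\}. \tag{12}
$$
Relative error is now measured with $F=\frac12I+\frac1{2d}\mathbf 1\mathbf 1^T$. The dual points of (12) are those of (1) with $y_T=0$.

**Theorem 6.1.** *For every $\alpha\ge1$, each of PRIMAL and CERTIFY for (12) has exponent $\alpha$ if and only if SDP does. Corollaries 5.2–5.4 also hold for (12).*

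*Proof.* Use the instance (7) with $K=2$. All its certificates have $y_T=0$, so Theorem 3.1(i) holds for (12). Part (ii) applies because a dual point of (12) is a dual point of (1) with the same value. Part (iii) does not use the trace constraint.

The optimum of (12) is at most $u^*$, so the reduction from SDP to PRIMAL is unchanged. For CERTIFY, use $D_\beta+\beta I$ in place of $D_\beta$. Its certificates for (12) correspond exactly to the certificates of $D_\beta$ for (1) that have $y_T=\beta$. These include the one of margin $\beta/m$ constructed above.

The converse reductions are in Appendix A. The corollaries follow as before. ∎

## 7 Conclusion

The P-W SDP on $d$ points can express an arbitrary bounded semidefinite program whose size is $d^2$, up to logarithmic factors. Two clusters of equal size suffice. Finding a certificate remains just as hard when the optimal clustering is unique and is given to the algorithm.

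A method that beats general SDP solvers on this relaxation must therefore use something further, such as a statistical model, a large margin relative to $D$, low-dimensional data, or a modest accuracy requirement. Our instances are high-dimensional, and the complexity of certification in fixed dimension remains open.

## Appendix A: Proofs Omitted in Sections 5 and 6

We show that an algorithm for SDP solves PRIMAL and CERTIFY with the same exponent.

**Step 1: bounds.** For an optimal dual point, (2) with $U=F$ gives $\|Q\|_2\le2d^2\|D\|_{\max}$ and $\|Y\|_{\max}\le2d^3\|D\|_{\max}$. Since $d\ge3$, the equations $y_a+y_b=(Q+Y-D)_{ab}$ for $a\ne b$ bound $y$. A diagonal entry then bounds $y_T$. So all these quantities are $O(d^32^L)$. Also $0\preceq U\preceq I$ on $\mathcal C_K$.

After rescaling the variables and clearing denominators row by row, each system below therefore has the form (3), with size $O(d^2)$. A $\delta$-feasible point satisfies its semidefinite constraints exactly and its linear constraints to within $\delta$.

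**Step 2: PRIMAL.** Write down the primal constraints, the dual constraints, and $\langle D,U\rangle\le v$. This system is feasible. For a $\delta$-feasible point, the computation in (2) against an optimal matrix gives $v\le u^*+2d\delta$. Hence $\langle D,U\rangle\le u^*+(2d+1)\delta$.

Let $\Pi=I-\mathbf 1\mathbf 1^T/d$ and put
$$
U'=\mathbf 1\mathbf 1^T/d+\Pi U\Pi+t_0\Pi,
$$
with $t_0$ chosen so that $\operatorname{tr}U'=K$. Then $U'\mathbf 1=\mathbf 1$ and $\|U'-U\|_2\le d^{O(1)}\delta$. For a suitable $t=d^{O(1)}\delta$, the matrix $(1-t)U'+tF$ is exactly feasible. Its additive error is at most $d^{O(1)}2^L\delta$, and it is computed in $O(d^2)$ operations.

To pass to relative error, let
$$
D_0=\Pi D\Pi-\frac{\operatorname{tr}(\Pi D)}{d-1}\Pi.
$$
This is the orthogonal projection of $D$ onto the symmetric matrices with zero row sums and zero trace. If $D_0=0$, every feasible matrix is optimal. Otherwise $\|D_0\|_F\ge d^{-3}$, because $d^2(d-1)D_0$ is an integer matrix. The matrix $F-D_0/(d^2\|D_0\|_F)$ is feasible, so $\langle D,F\rangle-u^*\ge d^{-5}$. Thus $\delta=\epsilon2^{-L}d^{-O(1)}$ suffices.

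**Step 3: CERTIFY.** We may assume that $1/\gamma$ is an integer. Write down the conditions for a certificate of margin $\gamma$, with $Q-\gamma(I-B)$ as the semidefinite variable. The equations $Q\mathbf 1_i=0$ have $d^2$ nonzero coefficients in total. Let $(\tilde y,y_T,\tilde Y,\tilde Q)$ be $\delta$-feasible.

Keep $y_T$, and define $y$ by
$$
(|G_i|I+\mathbf 1\mathbf 1^T)\,y_{G_i}=-(D_{G_i,G_i}+y_TI)\mathbf 1 .
$$
The matrix on the left is $\succeq I$ and has an explicit inverse. Since $\tilde y$ satisfies these equations to within $O(d\delta)$, we get $\|y-\tilde y\|_2\le d^{O(1)}\delta$.

Put $D'=D+y\mathbf 1^T+\mathbf 1y^T+y_TI$. Let $Q$ have the diagonal blocks of $D'$ and the off-diagonal blocks of $(I-B)\tilde Q(I-B)$, and let $Y=D'-Q$. This takes $O(d^2)$ operations. Now $QB=0$ exactly, and $Y$ vanishes on the diagonal blocks. Both $Q-\tilde Q$ and $Y-\tilde Y$ have norm at most $d^{O(1)}\delta$. For $\delta=\gamma d^{-O(1)}$, the margin therefore gives $Y\ge0$ and $Q=(I-B)Q(I-B)\succeq0$. So $(y,y_T,Y)$ is a certificate.

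For (12), delete the trace constraint, set $y_T=t_0=0$, and take $D_0=\Pi D\Pi$. The argument is otherwise unchanged. ∎

## Appendix B: Some Technical Lemmas

The first two lemmas are classical. We include their short proofs.

**Lemma B.1** (Beneš, 1964; Waksman, 1968). *Every permutation $\pi$ of $\{0,1\}^h$ is a composition of $2h-1$ permutations, each of which changes at most one fixed coordinate. The factors can be computed in $O(h2^h)$ operations.*

*Proof.* The case $h=1$ is trivial. For $h>1$, group the strings into pairs that differ only in the first bit. Form a bipartite multigraph with a copy of these pairs on each side, and an edge for each string $p$ joining the pair of $p$ to the pair of $\pi(p)$. It is 2-regular, so its edges can be colored $0$ and $1$ alternately along its cycles.

The factor applied first replaces the first bit of $p$ by its color. Each color class is a perfect matching, so it defines a permutation of the other $h-1$ bits. Realize these two permutations recursively and in parallel, using the same order of coordinates. The factor applied last sets the first bit to that of $\pi(p)$. Each level of the recursion takes $O(2^h)$ operations. ∎

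**Lemma B.2.** *The matrix $\begin{pmatrix}PP^T&E\\E^T&RR^T\end{pmatrix}$ is positive semidefinite if and only if $E=PCR^T$ for some $C$ with $\|C\|_2\le1$.*

*Proof.* If $\|C\|_2\le1$, then $\begin{pmatrix}I&C\\C^T&I\end{pmatrix}\succeq0$. Multiply it by $\operatorname{diag}(P,R)$ on the left and by the transpose on the right.

Conversely, a Gram factorization gives $\Phi,\Psi$ with $\Phi\Phi^T=PP^T$, $\Psi\Psi^T=RR^T$ and $E=\Phi\Psi^T$. Let $O_1=P^+\Phi$, where $P^+$ is the pseudoinverse. Then $\Phi=PO_1$, and $O_1O_1^T=P^+P$ is a projector. Define $O_2=R^+\Psi$ likewise and take $C=O_1O_2^T$. ∎

**Lemma B.3.** *Let $D$ be a symmetric integer matrix and let $\lambda=(d+1)(\|D\|_{\max}^2+1)$. In $O(d^2+d\log\lambda)$ operations one can list the nonzero coordinates of $d$ integer vectors whose Gram matrix is $\Sigma=\lambda I-D$. The P-W SDP for their squared distances has the same optimal solutions and relative errors as the one for $D$, and the dual points correspond by an explicit affine bijection.*

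*Proof.* For each pair $a<b$, introduce a coordinate in which vector $a$ equals $-D_{ab}$, vector $b$ equals $1$, and all others equal $0$. The off-diagonal inner products are now correct. The squared norm of vector $a$ falls short of $\lambda-D_{aa}$ by a nonnegative integer. Its binary expansion writes that integer as a sum of $O(\log\lambda)$ squares, whose roots we place in coordinates used only by vector $a$.

Let $w$ be the diagonal of $\Sigma$. The matrix of squared distances is $2D-2\lambda I+w\mathbf 1^T+\mathbf 1w^T$. On $\mathcal C_K$, its objective is $2\langle D,U\rangle$ plus a constant. The map $(y,y_T,Y)\mapsto(2y-w,\,2y_T+2\lambda,\,2Y)$ replaces $Q$ by $2Q$ and is the required bijection. ∎
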